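# Caching under Constraints on Cache Updates: A Short Proof by Counting Records

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh, Chatterjee and Moharir showed that Follow-The-Perturbed-Leader (FTPL), with exponential perturbations and a cache of size one, can keep both its regret and its computation cost sublinear against an oblivious adversary. If each of $T$ slots brings $\mathcal O(T^{(1-\beta)/2})$ requests, where $0<\beta<1$, then suitably tuned FTPL, refreshed every $T^{\beta/3}$ slots, keeps the sum of the two at $\mathcal O(T^{1-\beta/3})$. We give a short, self-contained proof. It counts the requests that raise the highest perturbed count. Such a request is missed only if the perturbation of the requested file falls in a short interval. The resulting inequality also yields their other three theorems on adversarial file requests, and it extends to larger caches.**

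***Index Terms*—Caching; Follow-The-Perturbed-Leader; Computation Cost; Regret**

## I. Introduction

A cache that is recomputed only occasionally saves work, but it serves requests using old information. Venkatesh, Chatterjee and Moharir [9] quantify this tradeoff for FTPL by adding a charge for each recomputation to the regret. We take their main result to be [9, Theorem 2], which makes this sum sublinear for adversarial requests arriving in bunches of polynomially bounded size. Their Theorems 1, 3 and 4 are companion results for free computation, Poisson arrivals and growing update intervals. The version of [9] that we consulted contains no proofs, so we compare our argument with the existing analyses of FTPL.

The simplest such analysis known to us is that of Kalai and Vempala [7], presented also by Hazan [6] and recently by Hartline [5]. It introduces a fictitious policy that sees one round ahead and bounds the regret of that policy. It then proves a stability lemma comparing FTPL with the fictitious policy. The delicate point is that the identity of the leader depends on all the perturbations. This is handled by conditioning or coupling together with memorylessness, or by translating the joint law of the perturbations. A second approach bounds the Hessian of a smoothed potential [1], [3]. For infrequent updates, Ben Mazziane et al. [2] apply the theorem of [7] to equal batches with uniform noise, and Faizal et al. [4] study FTPL with prescribed update times.

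The argument closest to ours is due to Mukhopadhyay and Sinha [8, proof of Theorem 3.1]. For Gaussian noise and an update after every request, they bound the probability of a cache switch by conditioning on all perturbations except that of the requested file. They use this for the switching cost, and take the regret bound from [3]. Our observation is that the same conditioning, applied to requests that set a record, proves the regret bound itself, even when the cache is out of date. Two further ideas are also not ours. Summing the increments of the highest score underlies the be-the-leader lemma [7], [5, Theorem 2.3], and splitting a round so that one expert changes at a time is suggested in [7].

### A. Our Contributions

- We prove a regret inequality (Lemma 1) by one count and one estimate on a single random variable. The proof needs no fictitious policy, coupling, memorylessness, change of variables or smoothing, and it invokes no earlier regret bound. Inequalities of this form also follow from the classical analysis, so the contribution is the proof.
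- We obtain Theorems 1–4 of [9] by substitution, with the same algorithm, parameters and rates. In Theorems 1, 2 and 4, a bound on the time-averaged second moment of the arrivals suffices.
- We show that the same count works for every cache size smaller than the library. The four theorems are stated in [9] for size one.

Theorems 5 and 6 of [9] concern a different problem, with independent, identically distributed requests and time-varying perturbations. We do not treat them.

## II. The Model

The library has $L\ge2$ files. The cache holds $\mathcal C=1$ file, except in Proposition 1. The horizon consists of $T$ slots, and $N_t$ requests arrive in slot $t$.

A schedule fixed in advance divides the horizon into $T_B$ update intervals of lengths $\tau_1,\dots,\tau_{T_B}$. The largest length is $\tau_{\max}$. Unless stated otherwise, prescribed lengths are rounded up to whole slots. The last interval is cut off at the horizon. We write $M_k$ for the number of requests in interval $k$. Logarithms are natural.

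**File requests and arrivals:** As in [9], the adversary is oblivious: the input is chosen before the policy runs. It may be random, in which case it is independent of the policy's perturbations. Simultaneous requests are listed in any fixed order.

**Policy:** The policy is as follows.

> **Algorithm 1** FTPL with parameter $\eta>0$
>
> 1. Draw independent $Z_1,\dots,Z_L$ with density $\eta e^{-\eta z}$ on $[0,\infty)$.
> 2. At any moment, the *score* of file $j$ is $Z_j$ plus the number of requests for $j$ so far.
> 3. Throughout each update interval, cache a file that had the highest score when the interval began.

Scores change with every request, although the cache consults them only between intervals. The algorithm in [9] minimizes the number of past requests for files other than $j$, minus $Z_j$. This quantity is the total number of past requests minus the score of $j$, so the two algorithms coincide.

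**Performance metric:** Let $H$ be the number of hits of FTPL, and let $\mathrm{OPT}$ be the number of hits of the best fixed cache in hindsight. Each computation costs $\mathcal K\ge0$. The *caching regret* and the *modified regret* are

$$R_0=\mathbb E[\mathrm{OPT}-H],\qquad R=R_0+\mathcal K T_B .$$

We follow the labels of [9] for the two settings with adversarial file requests.

1) **Setting 1:** computation is free and $\tau_k=1$.
2) **Setting 2:** computation is charged, and the interval lengths are equal (Case 1) or grow arithmetically (Case 2).

## III. Results

All four theorems follow from one inequality.

**Lemma 1.** *For $\mathcal C=1$, every fixed schedule, every oblivious input and every $\eta>0$,*

$$R_0\le\frac{1+\log L}{\eta}+\eta\sum_{k=1}^{T_B}\mathbb E[M_k^2].$$

*Proof.* By conditioning on the input, we may assume it is deterministic. Call a request a *record* if it strictly increases the highest score. The highest score starts at $\max_jZ_j$, ends at $\mathrm{OPT}$ or more, and grows by at most one per record. Every record is either a hit or a miss, so

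$$\mathrm{OPT}-\max_jZ_j\;\le\;\#\{\text{records}\}\;\le\;H+\#\{\text{missed records}\}.\tag{1}$$

Fix a request, say for file $i$ in interval $k$. At the start of that interval, let $Z_i+a$ be the score of $i$, and let $\theta$ be the highest score among the other files. If the request is a miss, then $Z_i+a\le\theta$. If it is a record, then $Z_i+a+M_k\ge\theta$, because scores never fall and $i$ gains at most $M_k$ during the interval. A missed record therefore requires

$$\theta-a-M_k\;\le\;Z_i\;\le\;\theta-a.\tag{2}$$

Here $a$ is deterministic, $\theta$ is independent of $Z_i$, and the density of $Z_i$ is at most $\eta$. Thus (2) has probability at most $\eta M_k$. Summing over all requests, the expected number of missed records is at most $\eta\sum_kM_k^2$.

Now take expectations in (1) and use the union bound:

$$\mathbb E\max_jZ_j\le\int_0^\infty\min\{1,Le^{-\eta z}\}\,dz=\frac{1+\log L}{\eta}.\qquad\blacksquare$$

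The file $i$ in (2) is named by the input, so it does not depend on the noise. We never condition on which file leads, and this is why a bound on the density is enough.

To express the lemma in terms of slots, put

$$\nu=\frac1T\sum_{t=1}^T\mathbb E[N_t^2].$$

The Cauchy–Schwarz inequality within each interval gives $\sum_kM_k^2\le\tau_{\max}\sum_tN_t^2$. Hence

$$R\le\frac{1+\log L}{\eta}+\eta\,\tau_{\max}T\nu+\mathcal KT_B.\tag{3}$$

Theorems 1, 2 and 4 of [9] assume a uniform bound on $N_t$. Their extensions to random arrivals bound the second moment of $N_t$, or of the largest $N_t$ in each interval. Each of these assumptions implies the corresponding bound on $\nu$ below. We keep the theorem numbers of [9]. All four statements concern Algorithm 1 with $\mathcal C=1$ and an oblivious input.

**Theorem 1.** *[Setting 1] Let $\beta\in(0,1)$ and $\nu\le cT^{1-\beta}$. With $\eta=T^{-(1-\beta/2)}$,*

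$$R\le(1+\log L+c)\,T^{1-\beta/2}.$$

*Proof.* Put $\tau_{\max}=1$ and $\mathcal K=0$ in (3). The middle term is at most $cT^{(\beta/2-1)+1+(1-\beta)}=cT^{1-\beta/2}$. ∎

**Setting 2, Case 1:** Once computation is charged, the interval length must balance the last two terms of (3). This gives the main theorem.

**Theorem 2.** *[Setting 2, Case 1] Let $\beta\in(0,1)$ and $\nu\le cT^{1-\beta}$, which holds in particular if $N_t\le\sqrt c\,T^{(1-\beta)/2}$ for all $t$. With $\eta=T^{-(1-\beta/3)}$ and update intervals of length $T^{\beta/3}$,*

$$R\le(1+\log L+2c+2\mathcal K)\,T^{1-\beta/3}.$$

*Proof.* After rounding, $\tau_{\max}\le2T^{\beta/3}$ and $T_B\le2T^{1-\beta/3}$. The middle term of (3) is at most

$$2c\,T^{(\beta/3-1)+\beta/3+1+(1-\beta)}=2c\,T^{1-\beta/3}.$$

The other two terms sum to at most $(1+\log L+2\mathcal K)T^{1-\beta/3}$. ∎

**Special sub-case, Poisson arrivals:** Here [9] tracks the dependence on the arrival rate and on the library size, which it denotes by $n$. Lemma 1 makes no use of slots, so we can allow both exact and rounded interval lengths.

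**Theorem 3.** *Let requests for arbitrary files arrive as a Poisson process of rate $\lambda>0$ per slot. Set*

$$\eta=\Big(\frac{\log L}{\lambda T}\Big)^{2/3},\qquad\tau(T)=\Big(\frac{T}{\lambda^2\log L}\Big)^{1/3}.$$

*Use intervals of length exactly $\tau(T)$ or, alternatively when $\tau(T)\ge1$, of length $\lceil\tau(T)\rceil$. Then*

$$R_0\le6\big(\lambda T\sqrt{\log L}\big)^{2/3},\qquad T_B\le1+\big(\lambda T\sqrt{\log L}\big)^{2/3}.$$

*Proof.* Let $u=(\lambda T/\log L)^{1/3}$. Then $\eta=u^{-2}$, $\lambda\tau(T)=u$, and

$$\big(\lambda T\sqrt{\log L}\big)^{2/3}=u^2\log L=T/\tau(T).$$

This gives the bound on $T_B$.

If $u<1$, then $R_0$ is at most the expected number of requests, which is $u^3\log L\le u^2\log L$.

Suppose $u\ge1$. Each $M_k$ is Poisson with mean $m_k\le2u$, so $\mathbb E[M_k^2]=m_k(1+m_k)\le3um_k$. Since $\sum_km_k=u^3\log L$, Lemma 1 gives

$$R_0\le u^2(1+\log L)+3u^2\log L\le6u^2\log L,$$

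where the last step uses $1\le2\log L$. ∎

**Setting 2, Case 2:** Inequality (3) does not require equal intervals, so growing intervals need no new argument.

**Theorem 4.** *[Setting 2, Case 2] Let $\beta\in(0,\frac14)$ and $\nu\le cT^{1/2-2\beta}$. Let $\tau_k=\tau(1+(k-1)d)$ for constants $\tau,d>0$. With $\eta=T^{\beta-1}$,*

$$R=\mathcal O(T^{1-\beta}),$$

*where the implied constant depends only on $L,c,\mathcal K,\tau$ and $d$.*

*Proof.* The first $m$ prescribed lengths sum to at least $\tau d\,m(m-1)/2$. Hence $T_B=\mathcal O(\sqrt T)$, and so $\tau_{\max}=\mathcal O(\sqrt T)$. The first term of (3) is $\mathcal O(T^{1-\beta})$ and the last is $\mathcal O(\sqrt T)$. The middle term is

$$\mathcal O\big(T^{(\beta-1)+1/2+1+(1/2-2\beta)}\big)=\mathcal O(T^{1-\beta}).\qquad\blacksquare$$

**Larger caches:** For general $\mathcal C$, FTPL caches the $\mathcal C$ files with the highest scores at the start of each interval.

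**Proposition 1.** *For $1\le\mathcal C<L$, Lemma 1 holds with $1+\log L$ replaced by $\mathcal C(1+\log(L/\mathcal C))$. Consequently, the rates in Theorems 1–4 hold under the same remaining assumptions, with constants that also depend on $\mathcal C$.*

*Proof.* Let $V$ be the sum of the $\mathcal C$ highest scores, with initial value $V_0$. Call a request a record if it strictly increases $V$. The sum $V$ ends at $\mathrm{OPT}$ or more and grows by at most one per record. Thus (1) holds with $V_0$ in place of $\max_jZ_j$.

For a request for file $i$ in interval $k$, let $\theta$ be the $\mathcal C$th highest score among the other files at the start of the interval. A miss implies $Z_i+a\le\theta$. After a record, $i$ is among the $\mathcal C$ highest files, since no other score has changed. Its score is then at least $\theta$, so $Z_i+a+M_k\ge\theta$. A missed record therefore requires (2), which again has probability at most $\eta M_k$.

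Finally, let $b=\eta^{-1}\log(L/\mathcal C)$. Since $V_0\le\mathcal Cb+\sum_j\max\{Z_j-b,0\}$,

$$\mathbb E V_0\le\mathcal Cb+\frac{Le^{-\eta b}}{\eta}=\frac{\mathcal C(1+\log(L/\mathcal C))}{\eta}.\qquad\blacksquare$$

## IV. Conclusion

The guarantees of [9] for oblivious adversarial requests rest on two facts. The number of records is at least the optimal number of hits minus the largest perturbation. A request in an interval containing $M_k$ requests is a missed record with probability at most $\eta M_k$. The schedule and the arrival process then enter the bound only through $\sum_k\mathbb E[M_k^2]$ and the number of updates. The count relies on the perturbations staying fixed, and it would be interesting to find an equally short argument when their scale changes over time.
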